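# Random-Grid Metropolis Chains Always Coalesce, but Slowly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neal's circular coupling procedure needs Markov chains driven by the same random numbers to coalesce exactly. For continuous distributions, it relies on "random-grid" Metropolis updates to bring this about. I ask for which distributions these updates lead to coalescence, and how long they take. I show that for any density, in any dimension, with any stepsize, two chains coalesce with probability one unless a gap in the support keeps them apart. No condition on smoothness, convexity, or tails is needed.

I also show that in high dimensions coalescence is never fast. For any density on $\mathbb R^n$ and any stepsize, two chains started independently from equilibrium coalesce within $T$ iterations with probability at most $4T(5/6)^n$. For the standard normal distribution, with a stepsize of order $n^{-1/2}$, the coalescence time is $n^{n/2+o(n)}$. This barrier comes from using a single grid spacing. With two spacings, $O(n^4\log n)$ updates suffice for any well-conditioned log-concave distribution.

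## 1 Introduction

Two Markov chains simulated with the same random numbers may come to occupy the same state, after which they never separate. Such coalescence underlies coupling from the past (Propp and Wilson 1996), some convergence diagnostics (Johnson 1996), and unbiased estimation (Jacob, *et al* 2020). It also underlies circular coupling (Neal 2002), in which a run of length $N$ is restarted from its own final state, with the same random numbers, until it joins up with itself.

Neal's guarantee for this procedure has two conditions. Two chains started independently from the target distribution, $\pi$, must coalesce within $N/2$ iterations with probability at least $1-\epsilon$. Two chains started independently from $\pi$ and from the initial distribution, $p_0$, must coalesce within $N$ iterations with probability at least $1-\epsilon'$. Every state of the wrapped-around chain is then within $2\epsilon+\epsilon'$ of $\pi$ in total variation distance.

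To obtain exact coalescence in a continuous space, Neal has every chain propose the nearest point of a single, randomly placed grid. (Wilson's (2000) multishift coupler is a close relative.) He argues informally that this works in one dimension, where paths must cross. In higher dimensions, he notes that chains might conceivably stay apart, and in one of his nine-dimensional runs they had not met after a million iterations.

For which distributions, then, can Neal's conditions be satisfied at all, and how large must $N$ be? As far as I know, neither question has been studied before. Ergodicity alone does not settle the first, since coupled copies of an ergodic chain can avoid each other forever (eg, Grimmett and Holmes 2025). Nor does the usual argument based on joint returns to a small set. Once two random-grid chains lie on a common grid they are offered identical moves, and while both accept them, their separation cannot change.

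I will show that the conditions can be satisfied for *every* density for which the Metropolis chain is irreducible, but that for *every* density the run length needed is exponential in the dimension. I also find the leading term in the logarithm of the coalescence time for the standard normal distribution, and show that two grid spacings reduce the time to a polynomial.

Chains driven by common noise have been shown to approach each other for reflected Brownian motion in certain planar domains (Burdzy and Chen 2002), and for gradient diffusions under stability hypotheses (Flandoli, *et al* 2017). The latter proof, like mine, has to exclude a separation that can never shrink. Gorodetski and Kleptsyn (2014) study a model of random piecewise translations that never synchronizes in two or more dimensions. My proof of coalescence adapts a pursuit strategy that Mahadev, *et al* (2017) use to merge particles in a finite maze. It also uses the conditional distribution of the state given all past noise, in the manner of Le Jan (1987).

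Quantitative work on Metropolis couplings has concerned other schemes. Bubley, *et al* (1998) obtain polynomial bounds with a reflection coupling, which needs to see both states. O'Leary (2021) finds numerically that some couplings take exponential time. Papp and Sherlock (2022) prove scaling limits over a number of iterations proportional to the dimension. These show that common offsets fail to contract for normal targets, while a coupling that uses gradients succeeds. Phan, *et al* (2026) couple many chains using their current states. None of these papers gives a coalescence theorem for arbitrary densities, or a lower bound on coalescence time valid for all of them.

I describe the update in Section 2 and prove that it always coalesces in Section 3. Section 4 gives the exponential lower bound, Section 5 treats the normal distribution, and Section 6 analyses the use of two spacings. I conclude in Section 7 with what remains open.

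## 2 Random-grid updates

Let $\pi$ be a finite-valued Borel probability density on $\mathbb R^n$. Its support, $S$, is the set of points all of whose neighbourhoods have positive probability. I take $\pi$ to be zero outside $S$, and start all chains in $A=\{x:\pi(x)>0\}$. Write $a(x,y)=\min[1,\pi(y)/\pi(x)]$.

**Random-grid update with stepsize $w$:**

1. Draw $u=(g,v)$, with $g$ uniform on $[0,2w)^n$ and $v$ independently uniform on $(0,1)$.
2. Let $y$ be the point of the grid $g+2w\mathbb Z^n$ nearest to the current state, $x$.
3. Move to $y$ if $v<a(x,y)$, and otherwise stay at $x$.

The offset $\delta=y-x$ is uniform on $(-w,w)^n$, so this is a Metropolis update, and it leaves $\pi$ invariant. Coupled chains $x_t$ and $x'_t$ use the same $u_t$ to go from time $t$ to time $t+1$. Their *separation* is $D_t=x'_t-x_t$, and $\tau$ is the first time that it is zero.

Unless I say otherwise, lengths are measured in units for which $2w=1$, so that offsets are uniform on $\Gamma=(-1/2,1/2)^n$. Two chains are *aligned* if $D\in\mathbb Z^n$, in which case they receive the same offset. In general, with offsets $\delta$ and $\delta'$, there are three possible outcomes:

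- Both chains reject, and $D$ is unchanged.
- Both accept, and $D$ becomes $\mathrm{Round}(D-\delta)$, rounding each coordinate to the nearest integer. The chains are then aligned. If they were aligned already, $D$ is unchanged.
- Only one accepts, and $D$ becomes $D-\delta$ or $D+\delta'$. I call this a *split*.

Apart from an event of probability zero, coalescence requires that both chains accept the same proposal. The probability that their proposals are the same is

$$q(D)=\prod_{i=1}^n\,(1-|D_i|)_+ \tag{1}$$

## 3 Coalescence for every distribution

Call two points *neighbours* if they differ by less than $w$ in every coordinate. Call two points of $S$ *linked* if they are joined by a finite sequence of points of $S$, each a neighbour of the next. With probability one, a chain visits only points linked to its initial state. The following theorem says that this is the only obstacle to coalescence.

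**Theorem 1:** *Let $\pi$ be any density on $\mathbb R^n$, and let $w>0$. Coupled random-grid chains started at any two linked points of $A$ coalesce with probability one.*

By restricting $\pi$ to one class of linked points, we may assume that all points of $S$ are linked. For $x\in A$, the rejection probability, $r(x)$, is less than one, since every neighbourhood of $x$ meets $A$ in a set of positive measure.

### 3.1 Proof that coalescence is always possible

Call a pair of points in $A$ *stuck* if chains started there have probability zero of ever coalescing. I will show that no pair is stuck.

With probability one, an update takes a stuck pair to a stuck pair. Suppose that $(x,x')$ is stuck and that the first chain proposes $y$. The second chain then proposes the point $y'$ of $y+\mathbb Z^n$ nearest to $x'$. For almost every neighbour $y\in A$ of $x$, the point $y'$ is a neighbour of $x'$, and the following hold:

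- (i) If $y'\in A$, then $(y,y')$ is stuck, since both chains accept when $v$ is small.
- (ii) If $a(x,y)>a(x',y')$, then $(y,x')$ is stuck, since only the first chain accepts when $v$ lies between these values.

Note that (ii) applies whenever (i) does not. The same statements hold with the roles of the chains exchanged.

The idea is to have the first chain follow a path to the second, which extends this path as it moves. The path gets shorter whenever the second chain rejects. Since $\pi$ is only measurable, we must work with sets of paths of positive measure.

A *stuck path of length $m$* is a sequence $z_0,\ldots,z_m$ in $A$, each a neighbour of the next, for which $(z_0,z_m)$ is stuck. For $m\ge1$, consider the following two statements:

- **Free$(m)$:** The stuck paths of length $m$ have positive Lebesgue measure in $(\mathbb R^n)^{m+1}$.
- **Aligned$(m)$:** For some $D\in\mathbb Z^n$, the set of $(z_0,\ldots,z_{m-1})$ for which $z_0,\ldots,z_{m-1},z_0+D$ is a stuck path has positive Lebesgue measure in $(\mathbb R^n)^m$.

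*Step 1: If a stuck pair exists, then Free$(m)$ or Aligned$(m)$ holds for some $m\ge2$.*

Run chains from this pair until each has accepted a proposal. They are then at a stuck pair of the form $(g_s+k,\ g_{s'}+k')$, with $k,k'\in\mathbb Z^n$. There are only countably many choices of $s,s',k,k'$, so for some fixed choice this pair is stuck with positive probability. If $s\ne s'$, the stuck pairs have positive measure. If $s=s'$, then $(x,x+D)$ is stuck for a set of $x$ of positive measure, where $D=k'-k$.

Each such pair is joined by a sequence of neighbours in $S$, whose length can be taken to be at least two. The interior points of this sequence may be moved freely within small neighbourhoods, each of which meets $A$ in positive measure. The claim follows from Fubini's theorem, since there are countably many possible lengths.

*Step 2: For $m\ge2$, Free$(m)$ implies Free$(m-1)$ or Aligned$(m)$.*

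For almost every stuck path, we can apply (i) and (ii) with $x=z_0$, $x'=z_m$, and $y=z_1$. If $y'\notin A$, then $z_1,\ldots,z_m$ is a stuck path. If $y'\in A$, then $z_1,\ldots,z_m,y'$ is a stuck path, with $y'=z_1+D$ for some $D\in\mathbb Z^n$. One of these countably many cases must occur on a set of positive measure.

*Step 3: For $m\ge2$, Aligned$(m)$ implies Free$(m-1)$.*

Let $\mathcal P$ be the set of positive measure given by Aligned$(m)$, and suppose that Free$(m-1)$ is false. Extend each element of $\mathcal P$ to a two-sided sequence by setting $z_{j+m}=z_j+D$. The shift from $(z_0,\ldots,z_{m-1})$ to $(z_1,\ldots,z_m)$ is a bijection of $(\mathbb R^n)^m$ that preserves Lebesgue measure.

Apply (i) and (ii) with $x=z_0$, $x'=z_m$, and $y=z_1$, so that $y'=z_{m+1}$. This is valid almost everywhere in $\mathcal P$, because $z_1$ varies freely given $z_0$. If the inequality in (ii) holds, then $z_1,\ldots,z_m$ is a stuck path of length $m-1$, which can happen only on a null set. So for almost every element of $\mathcal P$,

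$$0<a(z_0,z_1)\le a(z_m,z_{m+1})$$

By (i), the shifted sequence is then again in $\mathcal P$. Next, exchange the roles of the chains, taking $x=z_m$, $x'=z_0$, and $y=z_{m-1}$. The same argument shows that, almost everywhere in $\mathcal P$,

$$0<a(z_m,z_{m-1})\le a(z_0,z_{-1})$$

and that the sequence shifted backwards is in $\mathcal P$.

It follows that for almost every element of $\mathcal P$, all its shifts are in $\mathcal P$ and satisfy both inequalities. That is, for every integer $j$, we have $z_j\in A$, and

$$a(z_j,z_{j+1})\le a(z_{j+m},z_{j+m+1}),\qquad a(z_{j+1},z_j)\ge a(z_{j+m+1},z_{j+m})$$

Since $a(x,y)/a(y,x)=\pi(y)/\pi(x)$, dividing gives

$$\frac{\pi(z_{j+1})}{\pi(z_j)}\ \le\ \frac{\pi(z_{j+m+1})}{\pi(z_{j+m})}$$

Multiplying over $m$ consecutive values of $j$, we find that the ratios of successive terms of the positive sequence $\pi(z_0+kD)$, for $k\in\mathbb Z$, are non-decreasing. Such a sequence has an infinite sum. If some ratio is at least one, it does not decay as $k\to\infty$, and otherwise it grows as $k\to-\infty$.

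However, $D\neq0$, because the pair is stuck. Also, $\sum_{k\in\mathbb Z^n}\pi(z+k)$ is finite for almost every $z$, because its integral over $\Gamma$ is one. This is a contradiction.

*Step 4: Free$(1)$ is false.*

If $x$ and $x'$ in $A$ are neighbours, the points of $A$ sufficiently near $x'$ are neighbours of both, and have positive measure. When the grid passes through such a point, both chains propose it, and both accept if $v$ is small. So $(x,x')$ is not stuck.

By Steps 1 to 3, the existence of a stuck pair would imply Free$(1)$. Hence no pair is stuck.

### 3.2 Proof that coalescence is certain

The probability of coalescence need not be bounded away from zero, so another argument is needed to show that it is one.

Consider a stationary chain, $x_t$, defined for all integers $t$, together with the $u_t$ that drive it. With probability one it has accepted a proposal at some negative time, since $\int r(x)^t\pi(x)\,dx\to0$. If $s$ is the last such time, then $x_0=g_s+k$ for some $k\in\mathbb Z^n$. Let $J=(s,k)$, which takes countably many values, and let

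$$p_j=\mathbb P(J=j\mid u_{-1},u_{-2},\ldots)$$

Draw a second value of $J$ from this conditional distribution, independently given the past $u$'s, and let $x'_0$ be the corresponding state. With probability one, distinct values of $J$ give distinct states.

Now continue both chains using $u_0,u_1,\ldots$ Given the $u$'s before time $t$, the states $x_t$ and $x'_t$ are independent, and both have the conditional distribution of $x_t$. By stationarity, $\mathbb P(x_t=x'_t)$ therefore does not depend on $t$. Chains that have coalesced stay together, so with probability one the pair $(x_0,x'_0)$ is either equal or stuck. By Section 3.1 it is equal. Hence $\sum_jp_j^2=1$ with probability one.

Let $p_{j,t}=\mathbb P(J=j\mid u_{-1},\ldots,u_{-t})$, which converges to $p_j$ by the martingale convergence theorem. The state $x_{-t}$ has distribution $\pi$ and is independent of $u_{-t},\ldots,u_{-1}$. For two chains started independently from $\pi$, we therefore have

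$$\mathbb P(\tau\le t)\ \ge\ \mathbb E\sum_{j=(s,k):\ s\ge-t}p_{j,t}^2$$

The right side tends to one, by Fatou's lemma.

Finally, start two chains at any $x,x'\in A$, and start a third at time $t$ from an independent draw from $\pi$. On the event that the first chain has moved by time $t$, its distribution is absolutely continuous with respect to $\pi$, so it coalesces with the third chain. The same is true of the second chain. The original two chains thus coalesce with probability at least $1-r(x)^t-r(x')^t$. Letting $t\to\infty$ completes the proof of Theorem 1.

### 3.3 Consequences for sampling

Suppose that all points of $S$ are linked, as they must be if the chain is irreducible. For any $p_0$ concentrated on $A$, Theorem 1 shows that Neal's two conditions hold with $\epsilon$ and $\epsilon'$ tending to zero as $N\to\infty$. Circular coupling with random-grid updates is therefore asymptotically correct for every such target.

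Whole sets of states also coalesce. Let $B\subseteq A$ be a bounded set on which $\pi\le M$, and cover it by finitely many cubes of side $1/4$ centred at points of $B$. At each iteration, there is a fixed positive probability that a given cube contains a grid point, $y$, with $\pi(y)>vM$. Every chain still at a point of $B$ in that cube then moves to $y$.

After a finite time, all chains started in $B$ have therefore moved. They lie in a bounded region, on finitely many grids, and so occupy finitely many states, which coalesce by Theorem 1. In particular, for a bounded density with bounded, linked support, the coalescence of all states that coupling from the past requires occurs with probability one.

## 4 An exponential lower bound for every distribution

Aligned chains cannot coalesce without first splitting, and a split disturbs all $n$ coordinates at once. No choice of target or stepsize avoids the resulting cost.

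**Theorem 2:** *Let $\pi$ be any density on $\mathbb R^n$, and let $w>0$. If the two chains are started independently from $\pi$, then for every positive integer $T$,*

$$\mathbb P(\tau\le T)\ \le\ 4\,T\,(5/6)^n$$

To prove this, let $\beta=(5/6)^n$. If the chains have not coalesced and their most recent move was a joint acceptance, then $q(D)=0$. Coalescence within $T$ iterations therefore requires that one of the following occur at one of these iterations:

- (a) The proposals are the same, although $q(D_t)\le\beta$.
- (b) A split produces a separation with $q(D_{t+1})>\beta$.
- (c) The random numbers $u_t$, applied to the initial states, merge them.

At any given iteration, (a) has probability at most $\beta$.

For (b), note that for any fixed $D$, with $\delta$ uniform on $\Gamma$,

$$\mathbb E\,q(D\pm\delta)^3\ \le\ \Big(\int_{-1/2}^{1/2}(1-|y|)^3\,dy\Big)^n=(15/32)^n$$

Either chain may be the one that moves. By Markov's inequality, (b) has probability at most $2(15/32)^n/\beta^3=2(0.81)^n\le2\beta$.

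For (c), let $\psi=\pi^{2/3}$, so that $\|\psi\|_{3/2}=1$. Since acceptance probabilities are at most one,

$$\pi(x)\pi(x')\min[a(x,y),a(x',y)]\ \le\ \pi(x)\pi(x')\,a(x,y)^{1/3}a(x',y)^{1/3}\ \le\ \psi(x)\psi(x')\psi(y)$$

The probability of (c) is the integral of the left side over all $x,x',y$ for which $y$ is a neighbour of both $x$ and $x'$. By Hölder's inequality, it is at most

$$\int\psi\,(\psi*1_\Gamma)^2\ \le\ \|\psi*1_\Gamma\|_6^2$$

The sharp form of Young's inequality (Beckner 1975) states that if $1/p+1/q=1+1/r$, then $\|f_1*f_2\|_r\le(A_pA_qA_{r'})^n\|f_1\|_p\|f_2\|_q$. Here a prime denotes the conjugate exponent, and $A_p^2=p^{1/p}/p'^{\,1/p'}$. Taking $p=3/2$, $q=2$, and $r=6$ gives

$$\|\psi*1_\Gamma\|_6^2\ \le\ \big[(3/4)^{1/3}\,(1296/3125)^{1/6}\big]^n\ <\ (0.79)^n\ <\ \beta$$

Adding the three bounds over $T$ iterations proves the theorem.

In particular, when each iteration is one random-grid update, Neal's first condition cannot hold with $\epsilon\le1/2$ unless $N\ge(6/5)^n/4$.

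## 5 The coalescence time for a normal distribution

Random-walk Metropolis explores a standard normal distribution most efficiently with a stepsize of order $n^{-1/2}$, and then needs on the order of $n$ iterations to reach a nearly independent state (Roberts, *et al* 1997). With such a stepsize, coalescence is slower than any exponential.

**Theorem 3:** *Let $\pi$ be $N(0,I)$ in $n$ dimensions, and let $w=\ell/\sqrt n$ for some fixed $\ell>0$. If the two chains are started independently from $\pi$, then for every $\epsilon>0$,*

$$\mathbb P\big(n^{(1/2-\epsilon)n}\le\tau\le n^{(1/2+\epsilon)n}\big)\to1\qquad\text{as }n\to\infty$$

In this section, $n$ is large, and $c$ and $C$ are positive constants that depend only on $\ell$ and may change from line to line. In units for which $2w=1$, we have $\pi\propto e^{-E}$, where $E(x)=\lambda\|x\|^2/2$ and $\lambda=4\ell^2/n$. An offset $\delta$ changes this energy by

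$$h(x,\delta)=\lambda\,x\cdot\delta+\lambda\|\delta\|^2/2$$

The second term lies in $[0,\ell^2/2]$. The first is symmetric about zero, and is sub-Gaussian with variance parameter $\lambda E(x)/6$. This parameter is at most $C\log n$ in the region $B_1=\{x:E(x)\le n\log n\}$.

Both halves of the proof use the following fact about splits.

**Lemma:** *Suppose the chains are aligned, and let $\zeta\in\Gamma$ satisfy $D\cdot\zeta\le-1/6$. For at least one of the two offsets $\delta=\pm\zeta$, the probability over $v$ of a split that changes $D$ to $D+\zeta$ is at least*

$$(c/n)\exp\big(-|h(x,\delta)|-|h(x',\delta)|\big) \tag{2}$$

To see this, let $\gamma=-\lambda D\cdot\zeta$, which is at least $\lambda/6$. With offset $-\zeta$ we need the second chain to reject, and with offset $\zeta$ we need the first to reject. In either case, the energy change, $h_r$, of the chain that should reject exceeds the energy change, $h_a$, of the other chain by exactly $\gamma$.

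The two values of $h_r$ have sum $h(x',-\zeta)+h(x,\zeta)=\gamma+\lambda\|\zeta\|^2$. So for one of the offsets, $h_r\ge\gamma/2$, and hence $h_r\ge\max(h_a,0)+\gamma/2$. The probability of the required split is then

$$e^{-\max(h_a,0)}-e^{-h_r}\ \ge\ e^{-|h_a|}(1-e^{-\gamma/2})$$

which gives (2).

### 5.1 Proof of the lower bound

Call an iteration *active* if it is a split, or if it is a *rounding*, in which two chains that are not aligned both accept. Only active iterations change $D$. Two successive active iterations cannot both be roundings.

If the two states are distinct and in $B_1$, the next iteration is active with probability at least $1/K$, where $K=Cn^2$. When the chains are not aligned, it is enough that the first one accepts, which has probability at least $e^{-\ell^2/2}/2$.

When they are aligned, some $|D_i|$ is at least one, so $D\cdot\delta$ has density at most one, and $|D\cdot\delta|\ge1/6$ with probability at least $2/3$. With probability tending to one, $|\lambda x\cdot\delta|$ and $|\lambda x'\cdot\delta|$ are both at most $(\log n)/2$. The offsets meeting all these requirements form a symmetric set of probability at least $1/2$. By the lemma, for at least half of them a split has probability at least $c/n^2$.

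Let $Q_{\mathsf s}$ and $Q_{\mathsf r}$ be the transition kernels that take $D$ to $D+\delta$ and to $\mathrm{Round}(D+\delta)$, with $\delta$ uniform on $\Gamma$. At any iteration, the probability of an active step of type $\sigma\in\{\mathsf s,\mathsf r\}$ that puts the separation in a set $Y$ is at most $2Q_\sigma(D,Y)$.

Halt the process if either chain leaves $B_1$. The expected wait until the next active iteration, or until halting, is then at most $K$. So, given the history so far, the next active iteration has type $\sigma$ and puts the separation in $Y$ with probability at most

$$2K\,Q_\sigma(D,Y) \tag{3}$$

Now let $m$ be an even integer within two of $n/\log n$. Fix a sequence of $m$ types that ends in $\mathsf r$ and has no two consecutive $\mathsf r$'s, and apply the corresponding kernels to a fixed $D$. The coordinates evolve independently.

Let $b_j$ be the density of a sum of $j$ independent variables uniform on $(-1/2,1/2)$, which is log-concave. A block of $j\ge0$ splits followed by a rounding takes a coordinate from $d$ to the integer $k$ with probability $b_{j+2}(k-d)$. After the first block, each block adds an independent integer increment. Convolution preserves log-concavity of sequences, so the final value of the coordinate has a log-concave distribution on $\mathbb Z$.

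Both kernels preserve the mean, and there are at least $m/2$ splits, each adding $1/12$ to the variance. The final variance is therefore at least $m/24$. The largest probability in a log-concave distribution on $\mathbb Z$ is at most a universal constant divided by its standard deviation (Bobkov, *et al* 2022). So the final separation is zero with probability at most $(C/m)^{n/2}$.

The same bound holds for any sequence of types ending in $\mathsf r$, however short, when it is applied to the random initial separation. The coordinates of $D_0$ are independent, with densities at most $C/\sqrt n$. After the first block, no integer has probability greater than this, and adding independent increments cannot increase the largest probability.

Coalescence by time $T$ must occur at the $j$th active iteration for some $j\le T$. Apply (3) to the last $\min(j,m)$ of these iterations, and sum over the at most $2^m$ sequences of types. Since each chain has distribution $\pi$ at all times, we get

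$$\mathbb P(\tau\le T)\ \le\ T\,(4K)^m(C/m)^{n/2}+2T\,\pi(E>n\log n)$$

Here $(4K)^m=e^{O(n)}$. Also, $\pi(E>n\log n)\le2^nn^{-3n/4}$, because the expectation of $e^{3E/4}$ is $2^n$. The right side is thus at most $T\,n^{-n/2+o(n)}$, which proves the lower bound.

### 5.2 Proof of the upper bound

Now let $m=\lceil n/\sqrt{\log n}\,\rceil$, and let $B_2$ be the set where $E(x)\le n$ and $\|x\|_\infty\le m/8$. Note that $\pi(B_2)\to1$. I will show that from any two states in $B_2$, the chains coalesce within $2m+1$ iterations with probability at least $\alpha=n^{-n/2-o(n)}$.

Define a *forced* trajectory for the pair, which depends only on the grids. At the first iteration both chains move, giving an aligned separation, $D_1$, with $\|D_1\|_\infty\le m/2$ and $\|D_1\|\le Cn$. There follow at most $m$ *rounds* of two iterations each, stopping if the separation becomes zero.

In the first iteration of a round, only one chain moves, chosen so that the change in separation, $\zeta=\pm\delta$, satisfies $D\cdot\zeta\le0$. In the second iteration, both move. The round changes $D$ by $\mathrm{Round}(\zeta+\zeta')$, where $\zeta'$ is independent of $\zeta$ and uniform on $\Gamma$. Call the round *feasible* if the real update would produce its split with probability at least (2).

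Let $p(\xi)$ be the distribution of $\mathrm{Round}(\zeta+\zeta')$ when $\zeta$ and $\zeta'$ are independent and both uniform on $\Gamma$. Its coordinates are independent, and equal $-1,0,1$ with probabilities $1/8,\,3/4,\,1/8$. Under this distribution, the conditional mean of $\zeta$ given $\xi$ is $\xi/3$.

Suppose that $D\cdot\xi\le-1$. Given $\xi$, the quantity $-D\cdot\zeta$ has mean at least $1/3$, and it never exceeds $\|D\|_1/2$. It is therefore at least $1/6$ with probability at least $1/(3\|D\|_1)$. By the lemma, every such $\zeta$ comes from a feasible offset, so on these $\zeta$ the density contributed by feasible rounds is at least one. Since $\|D\|_1\le n^2$ throughout, we conclude that

$$\mathbb P(\text{the round is feasible and changes }D\text{ by }\xi)\ \ge\ p(\xi)/(3n^2)\qquad\text{if }D\cdot\xi\le-1 \tag{4}$$

Next, let $\xi_1,\ldots,\xi_m$ be independent draws from $p$. Each coordinate of each draw can be generated by taking, with probability $1/2$, a Binomial$(2,1/2)$ variable minus one, and otherwise zero. With probability at least $1/2$, at least $m/2$ draws use the first option for a given coordinate. Stirling's formula then shows that this coordinate of the sum equals $k$ with probability at least $c\,m^{-1/2}e^{-Ck^2/m}$, for $|k|\le m/2$. Hence

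$$\mathbb P(\xi_1+\cdots+\xi_m=-D_1)\ \ge\ (c/m)^{n/2}e^{-Cn^2/m}$$

Any sequence with this sum can be reordered so that the condition in (4) holds at every round until the separation first becomes zero. Indeed, while $D\ne0$, the unused increments sum to $-D$, so one of them has a negative inner product with $D$, and this inner product is an integer. Requiring such an order loses at most a factor of $m!$ in probability.

Different sequences of increments up to the first zero correspond to disjoint sets of grids. Let $\mathcal G$ be the event that the forced trajectory coalesces with all its rounds feasible. Summing the products of the bounds (4) over these sequences gives

$$\mathbb P(\mathcal G)\ \ge\ \frac{(c/m)^{n/2}\,e^{-Cn^2/m}}{(3n^2)^m\,m!}\ =\ n^{-n/2-o(n)}$$

It remains to make the real chains follow the forced trajectory. Let $H$ be the sum of $|h(x_t,\delta_t)|+|h(x'_t,\delta'_t)|$ along this trajectory. Given grids in $\mathcal G$, the real chains follow it with probability at least $(c/n)^me^{-H}$.

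Let $H_*=C_1n(\log n)^{3/4}$ and $\theta=(\log n)^{1/4}$. Until the partial sums of $H$ exceed $H_*$, both forced states have energy at most $n+H_*$, and so lie in $B_1$. Until then, by the sub-Gaussian bound and the Cauchy–Schwarz inequality, each term of $H$ has conditional moment generating function at $\theta$ of at most $\exp(C(\log n)^{3/2})$. Stopping the sum when it first exceeds $H_*$, we get

$$\mathbb P(H>H_*)\ \le\ \exp\big(-\theta H_*+C(2m+1)(\log n)^{3/2}\big)\ \le\ n^{-n}$$

for a large enough constant $C_1$. The probability of coalescence is therefore at least

$$\big(\mathbb P(\mathcal G)-n^{-n}\big)\,(c/n)^m\,e^{-H_*}\ \ge\ n^{-n/2-o(n)}$$

uniformly over starting states in $B_2$, as claimed.

Finally, let $P_j=\mathbb P(\tau>(2m+1)j)$. Each chain has distribution $\pi$ at all times, so $P_{j+1}\le P_j-\alpha\,(P_j-2\pi(B_2^c))$. It follows that

$$P_j\ \le\ 2\pi(B_2^c)+(1-\alpha)^j \tag{5}$$

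This completes the proof of Theorem 3.

### 5.3 Comparison with large stepsizes

Neal found that his nine-dimensional chains coalesced sooner with a stepsize so large that only 0.7% of proposals were accepted. For the standard normal distribution, such an advantage is present in high dimensions as well.

In the original units, take $w=2\sqrt{\log n}$. The set where $\|x\|_\infty<w-1$ has probability tending to one. From any two states in this set, with probability $w^{-n}$ both chains propose the same point of $[-1,1]^n$, and both then accept it with probability at least $e^{-n/2}$. The argument for (5) shows that $\tau\le(C\log n)^{n/2}$ with probability tending to one. This is $n^{o(n)}$, far less than the time in Theorem 3.

## 6 Coupling with two grid spacings

A grid is likely to merge two chains only if it is much coarser than the splits that have disturbed them. This suggests using a fine grid to bring the chains close and a coarse one to merge them. Neal mentions this possibility but does not examine it. The scales below agree with those suggested by his heuristic analysis of ordinary Metropolis updates.

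I return here to the original units, and let $C$ denote universal constants.

**Two-grid cycle:**

1. Perform $M=\lceil12\kappa w^{-2}\log(1/w)\rceil$ random-grid updates with stepsize $w=c_0/(\kappa n^2)$.
2. Perform one random-grid update with stepsize $W=1/(20\sqrt n)$.

Here $c_0$ is a sufficiently small universal constant, so a cycle takes $O(\kappa^3n^4\log(2\kappa n))$ updates. It evaluates no gradients. It is also a function of only one state and the random numbers, so it can serve as one iteration of Neal's procedure.

**Theorem 4:** *Let $\pi\propto e^{-E}$, where $E$ is twice continuously differentiable and $\kappa^{-1}I\preceq\nabla^2E\preceq I$. Suppose that each chain starts with a density at most $2^j\pi$, for some integer $j\ge0$. Then for $k\le n-j$, the chains coalesce within $k$ cycles with probability at least $1-2^{-k}$.*

It is enough to show that one cycle succeeds with probability at least $1/2$ whenever each initial density is at most $2^n\pi$. Bounds of this form are preserved by the updates. As long as the probability of not having coalesced is at least $2^{j-n}$, the densities conditional on this event are at most $2^n\pi$, so the next cycle halves this probability.

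Write $G=\nabla E(x)$ and $G'=\nabla E(x')$. We first need the known fact that $G$ is sub-Gaussian under $\pi$ (Negrea 2022). Integrating the inequality $e^{-E(x)+\theta\cdot G}\le e^{-E(x-\theta)+\|\theta\|^2/2}$ gives $\mathbb E_\pi e^{\theta\cdot G}\le e^{\|\theta\|^2/2}$. Averaging over $\theta\sim N(0,I/2)$ then gives $\mathbb E_\pi e^{\|G\|^2/4}\le2^{n/2}$. For both our chains, at all times, we therefore have

$$\mathbb E\|G\|^2\le5n,\qquad\mathbb E\|G\|^4\le Cn^2$$

Since $\|D\|\le\kappa\|G'-G\|$, we also have $\mathbb E\|D_0\|^2\le20\kappa^2n$.

For an update with stepsize $w$, the energy change is $G\cdot\delta+\rho$, with $0\le\rho\le nw^2/2$. This has three consequences:

- (a) The rejection probability is at most $w\|G\|+nw^2$.
- (b) Aligned chains split with probability at most $w\|G'-G\|+nw^2\le w\|D\|+nw^2$.
- (c) The mean displacement is $-(w^2/6)\,G+e(x)$, where $\|e(x)\|\le Cw^3(n+\|G\|^2)$.

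To obtain (c), note that the acceptance probability differs from $1-(G\cdot\delta)_+$ by at most $\rho+(G\cdot\delta)^2/2$. By symmetry, $\mathbb E[\delta\,(G\cdot\delta)_+]=(w^2/6)G$. The Cauchy–Schwarz inequality bounds the component of the error along any unit vector.

During step (1) of the cycle, let $d_t=\mathbb E\|D_t\|^2$. Let $o_t$ be the probability that the chains are not aligned with respect to the fine grid, and let $s_t$ be the probability that they are aligned and then split. By (b),

$$s_t\ \le\ w\sqrt{d_t}+nw^2$$

Chains that are not aligned become so unless one of them rejects. Using (a), along with $w(\|G\|+\|G'\|)\le1/2+w^2(\|G\|+\|G'\|)^2/2$, we get

$$o_{t+1}\ \le\ s_t+o_t/2+Cnw^2$$

The separation changes only if the chains split or are not aligned, and the squared length of the change is at most $4nw^2$. Combining this with (c) and $D\cdot(G'-G)\ge\|D\|^2/\kappa$ gives

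$$d_{t+1}\ \le\ \Big(1-\frac{w^2}{3\kappa}\Big)d_t+Cnw^3\sqrt{d_t}+4nw^2(o_t+s_t)$$

Now set $V_t=d_t+16nw^2o_t$. The last three inequalities give

$$V_{t+1}\ \le\ \Big(1-\frac{w^2}{3\kappa}\Big)d_t+12nw^2o_t+Cnw^3\sqrt{d_t}+Cn^2w^4\ \le\ \Big(1-\frac{w^2}{6\kappa}\Big)V_t+C\kappa n^2w^4$$

In the second step, I have bounded the square-root term by $w^2d_t/(6\kappa)$ plus a constant times $\kappa n^2w^4$. With the stated value of $M$, it follows that

$$d_M\ \le\ w^2V_0+C\kappa^2n^2w^2\ \le\ C\kappa^2n^2w^2$$

In step (2), each chain rejects with probability at most $W\sqrt{5n}+nW^2<1/8$. By (1), the proposals differ with probability at most

$$\mathbb E\|D_M\|_1/(2W)\ \le\ 10\,n\sqrt{d_M}\ \le\ Cc_0$$

This is at most $1/4$ when $c_0$ is small enough. The cycle therefore succeeds with probability at least $1/2$, which proves the theorem.

## 7 Discussion

Random-grid updates can be relied on to produce coalescence eventually, however irregular the target. If the updates could never shrink the separation of two chains, the density would be log-convex along an infinite line of grid points, and this is incompatible with its being integrable.

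Eventual coalescence is of little use in high dimensions, however. Theorem 2 shows that the difficulty Neal met with his normal example cannot be removed by tuning the stepsize or by reparameterizing the target. For the standard normal distribution with an efficient stepsize, the bulk of the distribution contains $n^{n/2+o(n)}$ grid points. To leading order in the exponent, the chains thus meet no sooner than if they were repeatedly placed on these points at random. This supports Neal's practice of bringing chains close together by other means before using a random grid, and Theorem 4 shows that a finer grid is one such means.

Several questions remain. I have no reason to think that the constant $6/5$ in Theorem 2, or the exponent $4$ in Theorem 4, is the best possible. I have proved Theorem 3 only for the standard normal distribution, though I expect it to hold for other smooth, well-conditioned targets. All the results concern updates of the whole state. When components are updated one at a time, independent components can coalesce separately, so no universal exponential bound holds. Whether Theorem 1 extends to such updates for arbitrary measurable densities is not settled by the proof given here.

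## References

Beckner, W. (1975) "Inequalities in Fourier analysis", *Annals of Mathematics*, vol. 102, pp. 159-182.

Bobkov, S. G., Marsiglietti, A., and Melbourne, J. (2022) "Concentration functions and entropy bounds for discrete log-concave distributions", *Combinatorics, Probability and Computing*, vol. 31, pp. 54-72.

Bubley, R., Dyer, M., and Jerrum, M. (1998) "An elementary analysis of a procedure for sampling points in a convex body", *Random Structures and Algorithms*, vol. 12, pp. 213-235.

Burdzy, K. and Chen, Z.-Q. (2002) "Coalescence of synchronous couplings", *Probability Theory and Related Fields*, vol. 123, pp. 553-578.

Flandoli, F., Gess, B., and Scheutzow, M. (2017) "Synchronization by noise", *Probability Theory and Related Fields*, vol. 168, pp. 511-556.

Gorodetski, A. and Kleptsyn, V. (2014) "Synchronization properties of random piecewise isometries", arXiv:1408.1140.

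Grimmett, G. R. and Holmes, M. (2025) "Coalescence in Markov chains", arXiv:2510.13572.

Jacob, P. E., O'Leary, J., and Atchadé, Y. F. (2020) "Unbiased Markov chain Monte Carlo methods with couplings", *Journal of the Royal Statistical Society B*, vol. 82, pp. 543-600.

Johnson, V. E. (1996) "Studying convergence of Markov chain Monte Carlo algorithms using coupled sample paths", *Journal of the American Statistical Association*, vol. 91, pp. 154-166.

Le Jan, Y. (1987) "Équilibre statistique pour les produits de difféomorphismes aléatoires indépendants", *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 23, pp. 111-120.

Mahadev, A. V., Krupke, D., Reinhardt, J.-M., Fekete, S. P., and Becker, A. T. (2017) "Collecting a swarm in a grid environment using shared, global inputs", arXiv:1701.00441.

Neal, R. M. (2002) "Circularly-coupled Markov chain sampling", Technical Report No. 9910 (revised), Dept. of Statistics, University of Toronto, arXiv:1711.04399.

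Negrea, J. (2022) *Approximations and Scaling Limits of Markov Chains with Applications to MCMC and Approximate Inference*, PhD thesis, University of Toronto.

O'Leary, J. (2021) "Couplings of the random-walk Metropolis algorithm", arXiv:2102.01790.

Papp, T. P. and Sherlock, C. (2022) "Scalable couplings for the random walk Metropolis algorithm", arXiv:2211.12585.

Phan, B., Flamich, G., Khisti, A., and Asoodeh, S. (2026) "Multi-marginal couplings for Metropolis-Hastings", arXiv:2605.12807.

Propp, J. G. and Wilson, D. B. (1996) "Exact sampling with coupled Markov chains and applications to statistical mechanics", *Random Structures and Algorithms*, vol. 9, pp. 223-252.

Roberts, G. O., Gelman, A., and Gilks, W. R. (1997) "Weak convergence and optimal scaling of random walk Metropolis algorithms", *Annals of Applied Probability*, vol. 7, pp. 110-120.

Wilson, D. B. (2000) "Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)", in N. Madras (editor), *Monte Carlo Methods*, Fields Institute Communications, vol. 26, American Mathematical Society.
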